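# Short proofs of Frankowska's inverse mapping theorems

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** – We give short, self-contained proofs of the first order and high order inverse mapping theorems of H. Frankowska (1990) for set-valued maps with closed graph from a complete metric space to a Banach space. Both follow from one elementary descent lemma. A variant of the argument shows that, in the theorem based on the $k$-th order variation, uniform smoothness of the target space can be weakened to Gâteaux differentiability of its norm away from zero, the other assumptions being unchanged.

*Key words:* Descent, Hölder inverse, inverse mapping theorem, metric regularity, variation of a set-valued map.

**RÉSUMÉ.** – Un lemme de descente élémentaire fournit des preuves courtes des théorèmes d'inversion de H. Frankowska, au premier ordre et aux ordres supérieurs, pour les correspondances de graphe fermé d'un espace métrique complet dans un espace de Banach.

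## 1. INTRODUCTION

Let $(X,d)$ be a complete metric space, $Y$ a real Banach space and $G:X\rightrightarrows Y$ a set-valued map whose graph $\Gamma$ is closed. Fix $(x_0,y_0)\in\Gamma$ and write $G^{-1}(y)=\{x\mid y\in G(x)\}$. These assumptions are in force throughout. For $k\ge1$ we are interested in the following regularity of the inverse:

**(H$_k$)** There is $L>0$ such that, for all $(x_1,y_1)\in\Gamma$ near $(x_0,y_0)$ and all $y_2$ near $y_0$,
$$\operatorname{dist}(x_1,G^{-1}(y_2))\le L\|y_1-y_2\|^{1/k}.$$

For a $C^1$ map between Banach spaces with surjective derivative, (H$_1$) is the theorem of Ljusternik and Graves [12], [7]. In [5] Frankowska replaced the derivative by two subsets of $Y$, the contingent variation $G^{(1)}$ and the $k$-th order variation $G^k$. The two principal results of that paper are:

1. **The first order theorem** [5, Theorem 6.1]. If $G^{(1)}(x,y)$ contains the ball of radius $\rho$ about zero at every point of $\Gamma$ near $(x_0,y_0)$, then (H$_1$) holds with $L=1/\rho$ on an explicit neighborhood.
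2. **The high order theorem** [5, Theorem 7.2]. If $Y$ is uniformly smooth, the contingent variations satisfy the compactness condition (7) below, and $0\in\operatorname{Int}\overline{co}\,G^k(x_0,y_0)$, then (H$_k$) holds.

We prove both, with no additional hypothesis.

In [5], an iteration of Graves' type first reduces (H$_k$) to an open mapping property. That property is then proved by contradiction from Ekeland's principle [3]. In the high order case the proof takes a sequence of counterexamples, applies the principle to each, and expands the $k$-th root of the norm. It ends by showing that a weak cluster point of the resulting functionals is both zero and nonzero.

The simplest later proof of the first order theorem that we know is due to Ivanov and Zlateva [10], who state it in a global form. They deduce a regularity criterion of Ioffe from Ekeland's principle, and then verify it for a product metric whose weight is tuned to $\rho$. They do not treat high orders. Related work on Hölder regularity includes [4], [6] and [8].

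Our strategy is to move along $\Gamma$ toward the target $y_2$, paying for each move by the decrease of a function of the residual $s=\|y-y_2\|$. At first order this function is $s/c$. The mechanism is then the same as in [10], but the intermediate criterion and the tuned metric disappear, and the only existence statement needed is proved in a few lines.

The larger saving is at high order, where we use the function
$$s/c+Ks^{1/k}.$$
Its first term pays for short steps along $G^{(1)}$. Its second term pays for steps of order $k$, which remove a fixed fraction of the residual. Moreover, finitely many elements of $G^k(x_0,y_0)$ suffice. No open mapping reduction, sequence of counterexamples, expansion of the root or weak compactness is needed.

Several ingredients are borrowed.

- Lemma 2.2 is a weak form of Ekeland's principle, proved by the usual selection of half a supremum. Compare the "long orbit or empty value" principle [11].
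- Obtaining regularity from descent of the residual is the idea of Ioffe's criteria [9, Section 3], [8].
- The descent directions of Section 3 and the power $1/k$ of the residual occur in [5].
- Steps proportional to the residual in a uniformly smooth space are standard in greedy approximation [13].
- Trading a compact set for a finite one is familiar from the theory of compactly epi-Lipschitzian sets [1].

Section 2 contains the descent lemma. Sections 3 and 4 prove the two theorems, together with Theorems 6.5 and 7.1 of [5]. Section 5, which is not needed for them, extends the high order theorem to spaces whose norm is Gâteaux differentiable away from zero. We have not seen this extension elsewhere, but we did not have the full texts of [4] and [6] and claim no priority for it.

## 2. VARIATIONS AND A DESCENT LEMMA

We write $B$ for the closed unit ball of $Y$, $B_h(x)$ for a closed ball, and $\overline{co}$ for the closed convex hull. A *unit functional* is a $p\in Y^*$ with $\|p\|=1$. If the norm is Gâteaux differentiable at $e\ne0$, its derivative $J(e)$ is a unit functional. Set
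$$\Gamma_\varepsilon=\Gamma\cap\big(B_\varepsilon(x_0)\times B_\varepsilon(y_0)\big),\qquad V^k_h(x,y)=\frac{G(B_h(x))-y}{h^k}.$$

**DEFINITION 2.1** ([5, Definition 5.1]). –

(i) *For $(x,y)\in\Gamma$, a vector $v$ belongs to $G^{(1)}(x,y)$ if there are $h_i\to0+$ and $v_i\in V^1_{h_i}(x,y)$ with $v_i\to v$.*

(ii) *A vector $v$ belongs to $G^k(x_0,y_0)$ if $\operatorname{dist}(v,V^k_h(x,y))\to0$ as $h\to0+$ and $(x,y)\to(x_0,y_0)$ in $\Gamma$.*

Both sets are closed and contain zero. For $M\ge0$ we put
$$C_M(x,y)=\overline{co}\,\big(G^{(1)}(x,y)\cap MB\big).$$

**LEMMA 2.2** (Descent). – *Let $\varphi:Y\to[0,\infty)$ be continuous, $M>0$ and $(x_1,y_1)\in\Gamma$. There is $(x,y)\in\Gamma$ such that*
$$d(x_1,x)+\varphi(y)\le\varphi(y_1),\tag{1}$$
$$\varphi(y+hv)\ge\varphi(y)-h\quad\text{for all }h>0,\ v\in V^1_h(x,y)\cap MB.\tag{2}$$

*Proof.* – Call $h>0$ *admissible* at $(x,y)\in\Gamma$ if some $(x',y')\in\Gamma$ satisfies
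$$d(x,x')<h,\qquad\|y-y'\|<Mh,\qquad\varphi(y')<\varphi(y)-h.\tag{3}$$
If (2) fails for some $h$, any slightly larger number is admissible. So we look for a point satisfying (1) at which no number is admissible.

Given $(x_n,y_n)$, stop if no number is admissible there. Otherwise choose an admissible $h_n$ greater than half the supremum of the admissible numbers, which is at most $\varphi(y_n)$. Let $(x_{n+1},y_{n+1})$ be a corresponding point in (3). Each $(x_n,y_n)$ satisfies (1), so we are done if the process stops.

If it does not, then $\sum h_n\le\varphi(y_1)$. The sequence is therefore Cauchy, and its limit $(x,y)\in\Gamma$ satisfies (1). The inequalities (3) are strict, so a number $h$ admissible at $(x,y)$ would be admissible at $(x_n,y_n)$ for all large $n$. This would force $h_n>h/2$, whereas $h_n\to0$. □

A direction of the contingent variation that decreases the norm yields an actual step.

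**LEMMA 2.3.** – *Let $v\in G^{(1)}(x,y)$, $e\in Y$ and $c>0$. Suppose that*
$$\|e+tv\|<\|e\|-ct\quad\text{for some }t>0.\tag{4}$$
*Then $\|e+hw\|<\|e\|-ch$ for some $h>0$ and some $w\in V^1_h(x,y)$ with $\|w-v\|\le1$.*

*Proof.* – Take $h\le t$ and $w\in V_h^1(x,y)$ so close to $v$ that $\|w-v\|\le1$ and (4) holds for $w$. By convexity of the norm,
$$\|e+hw\|\le(1-h/t)\|e\|+(h/t)\|e+tw\|<\|e\|-ch.\qquad\square$$

## 3. THE FIRST ORDER INVERSE MAPPING THEOREM

**THEOREM 3.1.** – *Let $\varepsilon,\rho>0$ and assume one of the following:*

(a) *$\rho B\subset G^{(1)}(x,y)$ for all $(x,y)\in\Gamma_\varepsilon$;*

(b) *the norm of $Y$ is Gâteaux differentiable away from zero and, for some $M>0$, $\rho B\subset C_M(x,y)$ for all $(x,y)\in\Gamma_\varepsilon$.*

*Let $(x_1,y_1)\in\Gamma$, $y_2\in Y$ and $r=\|y_1-y_2\|$ satisfy*
$$d(x_0,x_1)+r/\rho<\varepsilon,\qquad\|y_2-y_0\|+r\le\varepsilon.\tag{5}$$
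*Then*
$$\operatorname{dist}(x_1,G^{-1}(y_2))\le r/\rho.\tag{6}$$

*Remark.* – Condition (5) holds when $(x_1,y_1)\in\Gamma_{\varepsilon/4}$ and $r\le\min\{\varepsilon/8,\varepsilon\rho/4\}$. Thus (a) and (b) contain Theorems 6.1 and 6.5 of [5], with the same constant and on a larger neighborhood. □

*Proof.* – In case (a) put $M=\rho$. Take $0<c<\rho$ with $d(x_0,x_1)+r/c\le\varepsilon$. Apply Lemma 2.2 to $\varphi(y)=\|y-y_2\|/c$, with the bound $M+1$. By (1), the resulting point satisfies $d(x_1,x)\le r/c$ and $\|y-y_2\|\le r$, so it lies in $\Gamma_\varepsilon$.

Suppose that $e=y-y_2\ne0$. Then some $v\in G^{(1)}(x,y)\cap MB$ satisfies (4):

- In case (a), take $v=-\rho e/\|e\|$ and $t=\|e\|/\rho$.
- In case (b), $J(e)$ takes a value below $-c$ on $\rho B\subset C_M(x,y)$, hence at some $v\in G^{(1)}(x,y)\cap MB$. Take this $v$ and a small $t$.

Lemma 2.3 now contradicts (2). So $y=y_2$ and $\operatorname{dist}(x_1,G^{-1}(y_2))\le r/c$. Let $c\to\rho$. □

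*Remark.* – Conversely, suppose (6) holds for all $(x_1,y_1,y_2)\in\Gamma\times Y$ near $(x_0,y_0,y_0)$, and let $\|v\|<\rho$. For $(x,y)\in\Gamma$ near $(x_0,y_0)$ and small $h$ we have $\operatorname{dist}(x,G^{-1}(y+hv))<h$, so $v\in V^1_h(x,y)$. Since $G^{(1)}(x,y)$ is closed, (a) holds for some $\varepsilon$. This gives the characterization in [5, Corollary 6.2]. □

## 4. THE HIGH ORDER INVERSE MAPPING THEOREM

Recall that $Y$ is *uniformly smooth* if $\|e+v\|=1+\langle J(e),v\rangle+o(\|v\|)$ as $v\to0$, uniformly over $\|e\|=1$. The first order assumption of the theorem, condition (30) of [5], is that for some $\varepsilon>0$, $M\ge0$ and some compact $Q\subset Y$,
$$\operatorname{Int}\bigcap_{(x,y)\in\Gamma_\varepsilon}\big(C_M(x,y)+Q\big)\ne\varnothing.\tag{7}$$
After translating $Q$, this says that for some $\rho>0$,
$$\rho B\subset C_M(x,y)+Q\quad\text{for all }(x,y)\in\Gamma_\varepsilon.\tag{8}$$

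**THEOREM 4.1** ([5, Theorem 7.2]). – *Let $Y$ be uniformly smooth and $k\ge1$. If (7) holds and $0\in\operatorname{Int}\overline{co}\,G^k(x_0,y_0)$, then* (H$_k$) *holds.*

Given $c,\tau>0$ and $0<\theta<1$, consider
$$\psi(s)=\frac sc+\frac{(\tau s)^{1/k}}{1-\theta^{1/k}},\qquad s\ge0.$$
Both terms are strictly increasing, and $\psi(r)\le\psi(1)r^{1/k}$ for $r\le1$. For $s,h>0$ and $s'\ge0$ we have
$$s'<s-ch\ \Longrightarrow\ \psi(s')<\psi(s)-h,\tag{9}$$
$$s'\le\theta s\ \text{ and }\ h^k=\tau s\ \Longrightarrow\ \psi(s')<\psi(s)-h.\tag{10}$$
Indeed, in (9) the first term drops by more than $h$, and in (10) the second drops by at least $h$.

**PROPOSITION 4.2.** – *Let $Y$ be uniformly smooth, $k\ge1$ and $c,\varepsilon,M>0$. Suppose that for every $(x,y)\in\Gamma_\varepsilon$, every $0<h\le\varepsilon$ and every unit functional $p$, there is*
$$v\in\big(G^{(1)}(x,y)\cup V_h^k(x,y)\big)\cap MB\quad\text{with}\quad\langle p,v\rangle<-2c.$$
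*Then* (H$_k$) *holds.*

*Remark.* – With $c=\rho/3$, the hypothesis is satisfied if $\rho B\subset\overline{co}\,(V^k_h(x,y)\cap MB)$ for all such $(x,y)$ and $h$. So the proposition contains [5, Theorem 7.1]. □

*Proof.* – We may assume $\varepsilon\le1$. By uniform smoothness and homogeneity, there is $0<\tau<1/c$ such that
$$\|e+tv\|\le\|e\|+t\langle J(e),v\rangle+ct\quad\text{whenever }e\ne0,\ t=\tau\|e\|,\ \|v\|\le M.\tag{11}$$
Put $\theta=1-c\tau$.

Given $(x_1,y_1)\in\Gamma$ and $y_2\in Y$, set $r=\|y_1-y_2\|$. Apply Lemma 2.2 to $\varphi(y)=\psi(\|y-y_2\|)$, with the bound $M+1$. By (1), $d(x_1,x)\le\psi(r)$ and $\|y-y_2\|\le r$. Hence, when $(x_1,y_1,y_2)$ is close enough to $(x_0,y_0,y_0)$, we have $(x,y)\in\Gamma_\varepsilon$, $r\le1$ and $\tau r\le\varepsilon^k$.

Suppose that $e=y-y_2\ne0$, and define $h\in(0,\varepsilon]$ by $h^k=\tau\|e\|$. Take the vector $v$ that the hypothesis provides for $h$ and $p=J(e)$. By (11),
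$$\|e+h^kv\|<\|e\|-ch^k=\theta\|e\|.$$

- If $v\in G^{(1)}(x,y)$, then Lemma 2.3 and (9) contradict (2).
- If $v\in V^k_h(x,y)$, then $h^{k-1}v\in V^1_h(x,y)\cap MB$, and (10) contradicts (2).

So $y=y_2$, and $\operatorname{dist}(x_1,G^{-1}(y_2))\le\psi(r)\le\psi(1)r^{1/k}$. □

It remains to replace the compact set $Q$ by finitely many variations. This step uses no smoothness.

**LEMMA 4.3.** – *Let $Q\subset Y$ be compact, let $\rho>0$, and let $S\subset Y$ span a dense convex cone. There are $\delta>0$ and a finite set $F\subset S$ with the following property. Whenever $A\subset Y$ satisfies $\rho B\subset\overline{co}\,A+Q$, every unit functional takes a value below $-\delta$ on $A\cup F$.*

*Proof.* – By compactness there are a finite $F\subset S$ and $\lambda>0$ such that each point of $Q$ is within $\rho/2$ of some $\sum_{v\in F}t_vv$ with $t_v\ge0$ and $\sum t_v\le\lambda$. Put $\delta=\rho/(4+4\lambda)$.

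If a unit functional $p$ satisfied $p\ge-\delta$ on $A\cup F$, we would have $p\ge-\delta$ on $\overline{co}\,A$ and $p\ge-\lambda\delta-\rho/2$ on $Q$. Then $p\ge-3\rho/4$ on $\rho B$, which is impossible. □

*Proof of Theorem 4.1.* – Take $\rho$ and $Q$ as in (8). The set $S=G^k(x_0,y_0)$ spans a dense convex cone, so Lemma 4.3 provides $F$ and $\delta$. Put $c=\delta/3$. For $(x,y)\in\Gamma_\varepsilon$, every unit functional takes a value below $-3c$ on $(G^{(1)}(x,y)\cap MB)\cup F$.

Since $F$ is finite, we can decrease $\varepsilon$ so that each element of $F$ is within $c$ of a point of $V^k_h(x,y)$, for all $(x,y)\in\Gamma_\varepsilon$ and $0<h\le\varepsilon$. Proposition 4.2 then applies, with $M+c+\max_{v\in F}\|v\|$ in place of $M$. □

## 5. INVERSE MAPPING THEOREMS WITHOUT UNIFORM SMOOTHNESS

Uniform smoothness served only in (11). It can be avoided by measuring the residual with a function adapted to $F$.

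For sets $K(x,y)\subset Y$, let $\liminf K$ be the set of $v$ such that $\operatorname{dist}(v,K(x,y))\to0$ as $(x,y)\to(x_0,y_0)$ in $\Gamma$. Put $S^+=\{p\in Y^*\mid p\ge0\text{ on }S\}$. By the Hahn–Banach theorem, $S$ spans a dense convex cone when $S^+=\{0\}$.

**THEOREM 5.1.** – *Let the norm of $Y$ be Gâteaux differentiable away from zero, and let $k\ge1$. Assume (7) and*
$$\big(\liminf C_M+G^k(x_0,y_0)\big)^+=\{0\}.\tag{12}$$
*Then* (H$_k$) *holds.*

*Remark.* – (a) Condition (12) holds if $0\in\operatorname{Int}\overline{co}\,G^k(x_0,y_0)$. So Theorem 4.1 is true whenever the norm is Gâteaux differentiable away from zero.

(b) Every separable Banach space has an equivalent norm of this kind [2]. Condition (7), the interiority condition and (H$_k$) survive a change to an equivalent norm, with other constants. So Theorem 4.1 is also true for every separable $Y$.

(c) For $k=1$ we recover the implication (i) ⇒ (ii) of [5, Theorem 6.7], with $M$ finite. □

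*Proof.* – Take $\rho$ and $Q$ as in (8). By (12), Lemma 4.3 applies to $S=(\liminf C_M)\cup G^k(x_0,y_0)$. Put $c=\delta/2$, and let $v_1,\dots,v_m$ be the elements of $(F\cap G^k(x_0,y_0))\cup\{0\}$.

Decrease $\varepsilon$ so that $\varepsilon\le1$ and, for all $(x,y)\in\Gamma_\varepsilon$ and $0<h\le\varepsilon$:

- each $v_j$ is within $c/2$ of a point of $V_h^k(x,y)$;
- every other element of $F$ is within $c$ of a point of $C_M(x,y)$.

For $(x,y)\in\Gamma_\varepsilon$ and any unit functional $p$, Lemma 4.3 then gives
$$\min_j\langle p,v_j\rangle\ge-c\ \Longrightarrow\ \langle p,v\rangle<-c\ \text{ for some }v\in G^{(1)}(x,y)\cap MB.\tag{13}$$

Set $M'=1+c+M+\max_j\|v_j\|$ and
$$N(u)=\min_{t_1,\dots,t_m\ge0}\Big(\big\|u+\sum t_jv_j\big\|+c\sum t_j\Big).$$
The minimum is attained, $N$ is 1-Lipschitz, and $(c/M')\|u\|\le N(u)\le\|u\|$.

Define $\psi$ with $\tau=1/(cm)$ and $\theta=1-1/(2m)$. Given $(x_1,y_1)\in\Gamma$ and $y_2\in Y$, set $r=\|y_1-y_2\|$. Apply Lemma 2.2 to $\varphi(y)=\psi(N(y-y_2))$, with the bound $M'$.

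Write $u=y-y_2$ and $s=N(u)$. By (1), $d(x_1,x)\le\psi(r)$ and $s\le r$, so $\|u\|\le M'r/c$. When $(x_1,y_1,y_2)$ is close enough to $(x_0,y_0,y_0)$, we therefore have $(x,y)\in\Gamma_\varepsilon$, $r\le1$ and $\tau r\le\varepsilon^k$.

Suppose that $s>0$. Let $(t_j)$ realize $N(u)$, and put $e=u+\sum t_jv_j$.

*Case $e\ne0$.* Increasing $t_j$ cannot lower the minimum, so $\langle J(e),v_j\rangle\ge-c$ for all $j$. By (13), some $v\in G^{(1)}(x,y)\cap MB$ has $\langle J(e),v\rangle<-c$, and hence satisfies (4). With $h$ and $w$ from Lemma 2.3,
$$N(u+hw)\le\|e+hw\|+c\sum t_j<s-ch.$$
By (9), this contradicts (2).

*Case $e=0$.* Now $s=c\sum t_j$, so $t_i\ge\tau s$ for some $i$. Define $h\in(0,\varepsilon]$ by $h^k=\tau s$, and take $w\in V^k_h(x,y)$ with $\|w-v_i\|\le c/2$. Replacing $t_i$ by $t_i-h^k$ gives
$$N(u+h^kw)\le h^k\|w-v_i\|+s-ch^k\le s-ch^k/2=\theta s.$$
Since $h^{k-1}w\in V_h^1(x,y)\cap M'B$, (10) contradicts (2).

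Thus $s=0$, that is, $y=y_2$. Hence $\operatorname{dist}(x_1,G^{-1}(y_2))\le\psi(1)r^{1/k}$. □

For convex sets of first order variations, no smoothness at all is required.

**COROLLARY 5.2** ([5, Theorem 6.4]). – *Let $Y$ be any Banach space. Let $K(x,y)\subset G^{(1)}(x,y)$ be closed convex sets satisfying (7) in place of $C_M(x,y)$. Then* (H$_1$) *holds, or some nonzero $p\in Y^*$ is nonnegative on $\liminf K$.*

*Proof.* – Suppose there is no such $p$. Translate $Q$ as in (8) and apply Lemma 4.3 with $S=\liminf K$ and $A=K(x,y)$. For $(x,y)\in\Gamma$ near $(x_0,y_0)$, each element of $F$ is within $\delta/2$ of a point of $K(x,y)$. So every unit functional takes a value below $-\delta/2$ on $K(x,y)$. By separation, $(\delta/2)B\subset K(x,y)$, and Theorem 3.1 (a) applies. □
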